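\documentclass[10pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,semicolon]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\tw}{\mathsf{tw}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\mms}{\mathtt{mms}}
\newcommand{\orph}{\mathtt{orph}}

\title{Compact Fair Division on Graphs of Bounded Treewidth:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of dividing the $m$ vertices of a graph fairly among $n$ agents so that every bundle is $(\alpha,\beta)$-compact, that is, induces a subgraph covered by at most $\alpha$ of its own balls of radius $\beta$. For additive, non-negative integer valuations, Madathil (2023) showed that the existence of a compact allocation that is proportional, envy-free or maximin fair can be decided in pseudo-\textsf{XP} time, parameterized by $n$ and the treewidth $\tw$. We give a short, self-contained proof. One inclusion--exclusion identity writes a generating polynomial for compact allocations as a sum of products over vertices and edges, and the distributive law evaluates this sum. The proof also improves the runtime. Given a tree decomposition of width $\tw$, it is $(2n\beta+n+1)^{\tw+1}(\alpha+1)^{\cO(n)}(W+1)^{\cO(n^2)}m^{\cO(1)}$, where $W$ is the largest value of an agent for the whole graph. The exponent of $m$ was previously $\cO(\alpha n)$.
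\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $n$ agents are to share the $m$ vertices of a graph, and that each of them wants a fair share whose items lie close together. \citet{Madathil} formalised closeness through the notion of a compact bundle. The main theorem of that paper says that fair division into compact bundles can be solved in pseudo-polynomial time when the valuations are additive and integral, and the number of agents and the treewidth are bounded. Its proof is a long dynamic programming argument, most of which serves to maintain pieces of breadth-first search trees along a tree decomposition. We show that this bookkeeping can be avoided.

\subsection{Our Contribution}

We reprove the theorem in full, with a better runtime. We first recall the definitions.

\paragraph*{Compact graphs.} Let $\alpha,\beta\geq 0$ be integers. A graph $H$ is \emph{$(\alpha,\beta)$-compact} if it has a set of at most $\alpha$ vertices, called \emph{centres}, such that every vertex is at distance at most $\beta$ in $H$ from some centre. The empty graph qualifies.

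\subsubsection{The Model}

The items are the vertices of a graph $G=(V,E)$ with $|V|=m$, and the agents are $[n]=\{1,\dots,n\}$. Throughout, valuations are additive and integral: agent $i$ values item $z$ at $v_i(z)\in\mathbb{Z}_{\geq0}$, and a set $S$ at $v_i(S)=\sum_{z\in S}v_i(z)$. We put $W=\max_i v_i(V)$.

\paragraph*{Compact allocations.} An \emph{allocation} $\pi$ gives pairwise disjoint bundles $\pi(1),\dots,\pi(n)\subseteq V$ to the agents, possibly leaving some items unallocated. It is \emph{$(\alpha,\beta)$-compact} if every induced subgraph $G[\pi(j)]$ is.

\paragraph*{Fairness and efficiency.} An allocation $\pi$ is \emph{proportional} if $v_i(\pi(i))\geq v_i(V)/n$ for all $i$, and \emph{envy-free} if $v_i(\pi(i))\geq v_i(\pi(j))$ for all $i,j$. It is \emph{maximin fair} if $v_i(\pi(i))\geq\mms_i$ for all $i$, where $\mms_i=\max_{\phi}\min_{j}v_i(\phi(j))$ and $\phi$ ranges over all $(\alpha,\beta)$-compact allocations. It is \emph{complete} if every item is allocated. It is \emph{Pareto-optimal} if no allocation, compact or not, is better for some agent and worse for none.

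\paragraph*{Computational questions.} The problems \textsc{Prop}, \textsc{EF} and \textsc{MMS} ask for the existence of an $(\alpha,\beta)$-compact allocation that is, respectively, proportional, envy-free and maximin fair. (We drop the suffix $(\alpha,\beta)$-\textsc{Compact-FD} from Madathil's names.) Allocating nothing creates no envy, so we also treat \textsc{Complete-EF} and \textsc{PO-EF}, in which the envy-free allocation must be complete or Pareto-optimal as well.

\subsubsection{Our Results}

\citet[Theorem~6.1]{Madathil} solves \textsc{Prop}, \textsc{EF} and \textsc{MMS}, given a tree decomposition of $G$ of width $\tw$, in time
\begin{equation}\label{eq:old}
(\tw+n)^{\cO(\tw+n)}\cdot\beta^{\tw}\cdot m^{\cO(\alpha n)}\cdot W^{\cO(n^2)}.
\end{equation}
Under the same assumptions, Theorem~\ref{thm:main} solves these three problems and \textsc{Complete-EF} both within~\eqref{eq:old} and in time
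\begin{equation}\label{eq:new}
(2n\beta+n+1)^{\tw+1}\cdot(\alpha+1)^{\cO(n)}\cdot (W+1)^{\cO(n^2)}\cdot m^{\cO(1)}.
\end{equation}
It also solves \textsc{PO-EF} within~\eqref{eq:old}. The hidden constants in~\eqref{eq:new} are absolute, so $\alpha$ and $\beta$ may be part of the input. Madathil's consequence for planar graphs follows as well (Corollary~\ref{cor:planar}).

\paragraph*{What becomes simpler.} The original proof guesses the centres of all bundles and passes to $m^{\cO(\alpha n)}$ instances of an annotated problem. It solves each by a dynamic program whose states carry distances and rooted partitions, and whose partial solutions are witnessed by spanning forests. There are five recurrences, one for each kind of node in a nice tree decomposition. At a join node one has to prove that two forests merge without creating a cycle and with consistent roots and distances.

Our proof has none of these steps. Forests are unnecessary because a walk along strictly decreasing distance labels cannot cycle. Guessing is unnecessary because the centres can be counted, in the same way as the values. One requirement is then left: each allocated vertex other than a centre must have a neighbour in its bundle whose label is one less. We remove it by inclusion--exclusion on the whole graph, before looking at the decomposition. As a result we never define a partial solution, and the algorithm repeats a single step, which is correct by distributivity. The proof of Theorem~\ref{thm:main} relies on no cited result.

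\subsection{Related Work}

Fair division of a graph into connected bundles was introduced by \citet{Bouveret}, and \citet{Deligkas} gave \textsf{XP} algorithms for it under width parameters combined with the number of agents or agent types. The compact model and the theorem proved here are due to \citet{Madathil}, and we know of no other earlier proof. We keep from that paper the idea of recording all $n^2$ numbers $v_i(\pi(j))$. Similar sets of attainable value profiles were computed by \citet{Chiarelli} for allocation under conflict constraints. More recently, \citet{Chen} packed districts of bounded radius into graphs of bounded treewidth, by a dynamic program that tracks partitions, distances and parent information.

None of our three tools is new. Our contribution is to show that together they prove the theorem.

Distance labels are the standard certificate for distance domination; see \citet{Demaine}, \citet{BorradaileLe} and \citet{Katsikarelis}. The closest algorithm is that of Borradaile and Le, which solves distance-$r$ domination with $2r+1$ states per vertex. Adapting it directly would also avoid partitions, but would retain partial solutions and a recurrence for each kind of node.

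Counting ``dominated'' as ``unconstrained minus undominated'' is an idea used by \citet{vanRooij} and \citet{Nederlof}. Our Claim~\ref{claim:identity} extends, to several agents and distances, the polynomial form of it that \citet{PilipczukWrochna} use for dominating sets. \citet{Bergougnoux} point out that the constraints left after this subtraction are those of a graph homomorphism.

Finally, Lemma~\ref{lem:elim} is classical variable elimination \citep{BerteleBrioschi,Dechter}. We include its proof.

\section{Preliminaries}\label{sec:prelims}

\paragraph*{Notation and conventions.} We write $[\beta]_0=\{0,1,\dots,\beta\}$, and $Q^S$ for the set of functions from $S$ to $Q$. We assume that $m\geq2$. We also assume that $\alpha,\beta\leq m$, since lowering a larger value to $m$ does not change which bundles are compact. In runtime bounds, a value $0$ of $\alpha$, $\beta$ or $W$ is read as $1$; otherwise~\eqref{eq:old} would degenerate.

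\paragraph*{Tree decomposition.} A \emph{tree decomposition} of $G$ is a tree whose nodes carry subsets of $V$, called \emph{bags}, such that each edge lies within some bag and the bags containing any given vertex form a non-empty subtree. Its \emph{width} is the largest size of a bag minus one, and the treewidth $\tw$ is the least possible width. As in \citet{Madathil}, the input includes a decomposition of width $\tw$ with $m^{\cO(1)}$ nodes. Remark~\ref{rem:decomp} covers the case in which it does not.

\section{Preliminary Results and Observations}\label{sec:tools}

\subsection{Compactness via Labellings}

Let $L=\{\bot\}\cup([n]\times[\beta]_0)$ be the set of \emph{labels}. A \emph{labelling} $\lambda\in L^V$ defines the allocation $\pi_\lambda$ in which agent $j$ receives the vertices with a label of the form $(j,d)$. Vertices labelled $\bot$ stay unallocated. A vertex is an \emph{orphan} if it has a label $(j,d)$ with $d\geq1$ and none of its neighbours has the label $(j,d-1)$. Let $\orph(\lambda)$ be the set of orphans.

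\begin{lemma}\label{lem:labels}
An allocation $\pi$ is $(\alpha,\beta)$-compact if and only if $\pi=\pi_\lambda$ for some labelling $\lambda$ that has no orphans and uses each label $(j,0)$ at most $\alpha$ times.
\end{lemma}

\begin{proof}
Let $\pi$ be compact, and fix at most $\alpha$ centres for each $G[\pi(j)]$. Label $z\in\pi(j)$ by $(j,d)$, where $d\leq\beta$ is its distance in $G[\pi(j)]$ to the nearest centre, and label unallocated vertices by $\bot$. Only centres have $d=0$. If $d\geq 1$, the next vertex on a shortest path to the centres has the label $(j,d-1)$. So there are no orphans.

Conversely, if $\lambda$ has no orphans, then from a vertex labelled $(j,d)$ we can walk through vertices labelled $(j,d-1),\dots,(j,0)$. This walk has length $d\leq\beta$ and stays in $\pi_\lambda(j)$. Hence the vertices labelled $(j,0)$ serve as centres for $G[\pi_\lambda(j)]$.
\end{proof}

\subsection{Evaluating a Sum of Products}

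\begin{lemma}\label{lem:elim}
Let $R$ be a commutative ring and $Q$ a set of $q$ elements. Suppose we are given functions $f_z\colon Q\to R$ for $z\in V$, a symmetric function $g\colon Q\times Q\to R$, and a tree decomposition of $G$ of width $k$. Then
\begin{equation}\label{eq:Z}
Z=\sum_{\sigma\in Q^V}\ \prod_{z\in V}f_z(\sigma(z))\prod_{zz'\in E}g(\sigma(z),\sigma(z'))
\end{equation}
can be computed with $\cO(m^2q^{k+1})$ additions and multiplications in $R$, with overhead polynomial in $m$ and $\log q$ per operation.
\end{lemma}

\begin{proof}
A \emph{table} with \emph{scope} $S\subseteq V$ is a function $h\colon Q^S\to R$, stored as a list of values. If $\sigma$ is defined on a superset of $S$, we write $h(\sigma)$ for $h(\sigma|_S)$. We maintain a set $U\subseteq V$, a tree decomposition of $G[U]$ of width at most $k$, and a list $\cH$ of tables, such that every scope is contained in a bag and
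\[
Z=\sum_{\sigma\in Q^U}\prod_{h\in\cH}h(\sigma).
\]
Initially $U=V$, and $\cH$ has one table for each vertex and each edge.

While $U\neq\emptyset$, do the following. Keep deleting leaves whose bag is contained in the neighbouring bag. Afterwards, either a single bag remains, or some leaf bag has a vertex that is missing from its neighbour. In both cases we find a vertex $z$ that lies in exactly one bag $X$. Let $h_1,\dots,h_r$ be the tables whose scope contains $z$. All their scopes lie in $X$, so we may replace them by the single table
\[
h'(\tau)=\sum_{a\in Q}\ \prod_{s=1}^{r}h_s\bigl(\tau\cup\{z\mapsto a\}\bigr),\qquad \tau\in Q^{X\setminus\{z\}},
\]
and delete $z$ from $U$ and $X$. No other table depends on $z$, so the invariant is preserved by distributivity. When $U=\emptyset$, all tables are constants and $Z$ is their product.

A round that replaces $r$ tables takes $\cO(rq^{k+1})$ operations. Only $2m+|E|$ tables ever exist, and each is replaced at most once.
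\end{proof}

\section{Fair Division of Graphs of Bounded Treewidth}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\alpha,\beta\geq0$. Suppose that the valuations are additive, non-negative and integral, and that a tree decomposition of $G$ of width $\tw$ is given. Then \textsc{Prop}, \textsc{EF}, \textsc{MMS}, \textsc{Complete-EF} and \textsc{PO-EF} can be solved in time~\eqref{eq:old}. The first four can also be solved in time~\eqref{eq:new}.
\end{theorem}

The \emph{value matrix} of an allocation $\pi$ is the $n\times n$ matrix $w$ with $w_{ij}=v_i(\pi(j))$. Let $\cM$ be the set of value matrices of $(\alpha,\beta)$-compact allocations, so $|\cM|\leq(W+1)^{n^2}$. The theorem rests on the following lemma.

\begin{lemma}\label{lem:main}
Given a tree decomposition of $G$ of width $k$, we can compute $\cM$ in time
\[
(2n\beta+n+1)^{k+1}\cdot(\alpha+1)^{\cO(n)}\cdot(W+1)^{\cO(n^2)}\cdot m^{\cO(1)}.
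\]
The same holds for the set of value matrices of complete $(\alpha,\beta)$-compact allocations.
\end{lemma}

\paragraph*{Outline of the algorithm.} We define a polynomial $P$ whose monomials reveal $\cM$, write $P$ in the form~\eqref{eq:Z}, and apply Lemma~\ref{lem:elim}. Before doing so, we deduce the theorem.

\subsubsection*{Implications of Lemma~\ref{lem:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $\cM$, and from it $\mms_i=\max_{w\in\cM}\min_j w_{ij}$ for each $i$. The answer to \textsc{Prop}, \textsc{EF} or \textsc{MMS} is yes exactly when some $w\in\cM$ satisfies, for all $i$,
\[
w_{ii}\geq v_i(V)/n,\qquad w_{ii}\geq\max_j w_{ij},\qquad\text{or}\qquad w_{ii}\geq\mms_i,
\]
respectively. For \textsc{Complete-EF}, apply the second test to the value matrices of complete compact allocations. All this takes time~\eqref{eq:new}.

To obtain~\eqref{eq:old}, recall that $1\leq\alpha,\beta\leq m$ in runtime bounds. Hence $(\alpha+1)^{\cO(n)}\leq m^{\cO(n)}$ and
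\[
(2n\beta+n+1)^{\tw+1}\leq(4n\beta)^{\tw+1}\leq(4n)^{\tw+1}\cdot\beta^{\tw}\cdot m.
\]
Also $(W+1)^{\cO(n^2)}=W^{\cO(n^2)}$ for $W\geq2$. Remark~\ref{rem:Wone} deals with the literal reading of~\eqref{eq:old} at $W=1$.

For \textsc{PO-EF}, note that every allocation is $(m,0)$-compact. A second use of Lemma~\ref{lem:main}, with $(m,0)$ in place of $(\alpha,\beta)$, therefore lists the value matrices of all allocations, again within~\eqref{eq:old}. We discard each $w\in\cM$ whose diagonal is Pareto-dominated by the diagonal of a matrix on this list, and test the rest for envy-freeness.
\end{proof}

\subsubsection*{Computing $\cM$}

Take variables $x_{ij}$ and $y_j$ for $i,j\in[n]$. The weight of a label at a vertex $z$ is
\[
\mu_z(\bot)=1,\qquad \mu_z(j,0)=y_j\prod_{i\in[n]}x_{ij}^{v_i(z)},\qquad \mu_z(j,d)=\prod_{i\in[n]}x_{ij}^{v_i(z)}\quad(d\geq1).
\]
The weight of a labelling is $\mu(\lambda)=\prod_{z\in V}\mu_z(\lambda(z))$. In this monomial, the exponent of $y_j$ counts the vertices labelled $(j,0)$, and by additivity the exponent of $x_{ij}$ is $v_i(\pi_\lambda(j))$. Define
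\[
P=\sum_{\lambda\in L^V:\ \orph(\lambda)=\emptyset}\mu(\lambda).
\]
By Lemma~\ref{lem:labels}, \emph{$\cM$ is the set of $x$-exponent matrices of those monomials of $P$ that have degree at most $\alpha$ in every $y_j$.}

To write $P$ in the form~\eqref{eq:Z}, let $Q$ consist of $L$ together with a \emph{marked} copy $(j,d)^*$ of each label $(j,d)$ with $d\geq1$. Then $q=|Q|=2n\beta+n+1$. Put $f_z(a)=\mu_z(a)$ for unmarked labels and $f_z(a^*)=-\mu_z(a)$ for marked ones. Put $g(a,b)=0$ if one of $a,b$ is a marked label $(j,d)^*$ and the other is $(j,d-1)$, marked or not. Otherwise put $g(a,b)=1$.

\begin{claim}\label{claim:identity}
For these $f_z$ and $g$, the sum $Z$ in~\eqref{eq:Z} equals $P$.
\end{claim}

\begin{proof}
A function $\sigma\in Q^V$ is the same as a labelling $\lambda$ together with a set $S$ of marked vertices, each of which has a label $(j,d)$ with $d\geq1$. The product over vertices is $(-1)^{|S|}\mu(\lambda)$. The product over edges is $1$ if every vertex of $S$ is an orphan of $\lambda$, and $0$ otherwise. Thus
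\[
Z=\sum_{\lambda\in L^V}\mu(\lambda)\sum_{S\subseteq\orph(\lambda)}(-1)^{|S|}.
\]
The inner sum is $1$ if $\orph(\lambda)=\emptyset$, and $0$ otherwise.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $R$ be the ring of integer polynomials in the $x_{ij}$ and $y_j$, taken modulo the integer $q^m+1$ and modulo all the powers $x_{ij}^{W+1}$ and $y_j^{\alpha+1}$. The coefficients of $P$ lie between $0$ and $|L|^m\leq q^m$, and its degree in each $x_{ij}$ is at most $W$. So the monomials of $P$ that survive in $R$ are exactly those of degree at most $\alpha$ in every $y_j$, and we can read $\cM$ off the image of $P$ in $R$.

By Claim~\ref{claim:identity} and Lemma~\ref{lem:elim}, this image can be computed with $\cO(m^2q^{k+1})$ operations in $R$. An element of $R$ is an array of $D=(\alpha+1)^n(W+1)^{n^2}$ coefficients of $\cO(m\log q)$ bits each. With schoolbook arithmetic, one operation in $R$ takes time $(Dm)^{\cO(1)}$, which gives the stated bound.

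For complete allocations, set $\mu_z(\bot)=0$ for all $z$. This removes from $P$ exactly the labellings that leave a vertex unallocated, and the proof of Claim~\ref{claim:identity} is unchanged.
\end{proof}

\begin{remark}\label{rem:Wone}
If $W=1$, each row of a value matrix has at most one non-zero entry. We may then also reduce modulo all products $x_{ij}x_{ij'}$, which affects no monomial of $P$. This replaces $(W+1)^{n^2}$ by $(n+1)^n$ throughout, and the first factor of~\eqref{eq:old} absorbs $(n+1)^{\cO(n)}$.
\end{remark}

The proof of Theorem~\ref{thm:main} is now complete.

\subsubsection*{Further consequences}

\begin{remark}\label{rem:decomp}
If no tree decomposition is supplied, one of width at most $5\tw+4$ can be found in time $2^{\cO(\tw)}m$ \citep{Bodlaender}. The exponent $\tw+1$ in~\eqref{eq:new} then becomes $\cO(\tw+1)$. For fixed $\alpha$ and $\beta$, which is the setting of \citet{Madathil}, the runtime is still within~\eqref{eq:old}.
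\end{remark}

We also recover \citet[Theorem~6.2]{Madathil}, by essentially the same reduction as there. It uses the fact that a planar graph of diameter $\delta$ has treewidth $\cO(\delta)$; see \citet{Eppstein}.

\begin{corollary}\label{cor:planar}
Let $\alpha,\beta\geq1$. If $G$ is planar and the valuations are additive, non-negative and integral, then \textsc{Prop}, \textsc{EF} and \textsc{MMS} can be solved in time $(2n\beta)^{\cO(\alpha\beta n)}\cdot m^{\cO(\alpha n)}\cdot W^{\cO(n^2)}$.
\end{corollary}

\begin{proof}
For each non-empty set $C$ of at most $\alpha n$ vertices, let $G_C$ be the subgraph induced by the union of the balls of radius $\beta$ around the vertices of $C$. Every compact allocation of $G$ lies in some $G_C$: let $C$ contain its centres. Conversely, a compact allocation of $G_C$ is one of $G$. Hence $\cM$ is the union of the corresponding sets for the $m^{\cO(\alpha n)}$ graphs $G_C$. A shortest path in $G_C$ has at most $2\beta+1$ vertices in each ball, so every component of $G_C$ has diameter less than $\alpha n(2\beta+1)$. Thus $G_C$ has treewidth $\cO(\alpha\beta n)$. Apply Remark~\ref{rem:decomp} and Lemma~\ref{lem:main} to each $G_C$, and finish as in the proof of Theorem~\ref{thm:main}.
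\end{proof}

\section{Discussion}

The algorithm lists all attainable value matrices, so it decides any criterion that can be read from them, such as reaching a given utilitarian or egalitarian welfare. With $\alpha=1$ and $\beta=m-1$, compact bundles are exactly connected bundles, and the first factor of~\eqref{eq:new} is at most $(2nm)^{\tw+1}$.

Two limitations of the original theorem remain. The runtime is only pseudo-polynomial in the valuations. And the argument does not cover Madathil's \emph{strongly} compact bundles, whose definition bounds distances between pairs of vertices; one distance label per vertex does not certify such bounds. It would be interesting to find an analogue of Lemma~\ref{lem:labels} for them.

\begin{thebibliography}{99}
\small

\bibitem[Bergougnoux et~al.(2023)]{Bergougnoux}
B.~Bergougnoux, V.~Chekan, R.~Ganian, M.~M. Kant\'e, M.~Mnich, S.~Oum, Mi.~Pilipczuk and E.~J. van Leeuwen.
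Space-efficient parameterized algorithms on graphs of low shrubdepth. arXiv:2307.01285, 2023.

\bibitem[Bertel\`e and Brioschi(1972)]{BerteleBrioschi}
U.~Bertel\`e and F.~Brioschi. \emph{Nonserial Dynamic Programming}. Academic Press, 1972.

\bibitem[Bodlaender et~al.(2016)]{Bodlaender}
H.~L. Bodlaender, P.~G. Drange, M.~S. Dregi, F.~V. Fomin, D.~Lokshtanov and Mi.~Pilipczuk.
A $c^kn$ 5-approximation algorithm for treewidth. \emph{SIAM Journal on Computing}, 45(2):317--378, 2016.

\bibitem[Borradaile and Le(2016)]{BorradaileLe}
G.~Borradaile and H.~Le. Optimal dynamic program for $r$-domination problems over tree decompositions. In \emph{IPEC}, 2016. arXiv:1502.00716.

\bibitem[Bouveret et~al.(2017)]{Bouveret}
S.~Bouveret, K.~Cechl\'arov\'a, E.~Elkind, A.~Igarashi and D.~Peters. Fair division of a graph. In \emph{IJCAI}, 2017. arXiv:1705.10239.

\bibitem[Chen et~al.(2026)]{Chen}
H.-L. Chen, P.-Y. Chou, P.~Dharangutte, J.~Gao, S.-E. Huang and F.-Y. Yu.
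Packing compact subgraphs with applications to districting. In \emph{FORC}, 2026. arXiv:2604.09522.

\bibitem[Chiarelli et~al.(2020)]{Chiarelli}
N.~Chiarelli, M.~Krnc, M.~Milani\v{c}, U.~Pferschy, N.~Piva\v{c} and J.~Schauer.
Fair allocation of indivisible items with conflict graphs. arXiv:2003.11313, 2020.

\bibitem[Dechter(1999)]{Dechter}
R.~Dechter. Bucket elimination: A unifying framework for reasoning. \emph{Artificial Intelligence}, 113:41--85, 1999.

\bibitem[Deligkas et~al.(2021)]{Deligkas}
A.~Deligkas, E.~Eiben, R.~Ganian, T.~Hamm and S.~Ordyniak.
The parameterized complexity of connected fair division. In \emph{IJCAI}, 2021.

\bibitem[Demaine et~al.(2005)]{Demaine}
E.~D. Demaine, F.~V. Fomin, M.~Hajiaghayi and D.~M. Thilikos.
Fixed-parameter algorithms for $(k,r)$-center in planar graphs and map graphs. \emph{ACM Transactions on Algorithms}, 1(1):33--47, 2005.

\bibitem[Eppstein(2000)]{Eppstein}
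D.~Eppstein. Diameter and treewidth in minor-closed graph families. \emph{Algorithmica}, 27:275--291, 2000.

\bibitem[Katsikarelis et~al.(2019)]{Katsikarelis}
I.~Katsikarelis, M.~Lampis and V.~Th. Paschos.
Structural parameters, tight bounds, and approximation for $(k,r)$-center. \emph{Discrete Applied Mathematics}, 264:90--117, 2019. arXiv:1704.08868.

\bibitem[Madathil(2023)]{Madathil}
J.~Madathil. Fair division of a graph into compact bundles. In \emph{IJCAI}, pages 2835--2843, 2023. Theorem numbers refer to the full version, arXiv:2305.06864.

\bibitem[Nederlof et~al.(2014)]{Nederlof}
J.~Nederlof, J.~M.~M. van Rooij and T.~C. van Dijk.
Inclusion/exclusion meets measure and conquer. \emph{Algorithmica}, 69:685--740, 2014.

\bibitem[Pilipczuk and Wrochna(2016)]{PilipczukWrochna}
Mi.~Pilipczuk and M.~Wrochna.
On space efficiency of algorithms working on structural decompositions of graphs. In \emph{STACS}, 2016. arXiv:1509.05896.

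\bibitem[van Rooij et~al.(2009)]{vanRooij}
J.~M.~M. van Rooij, H.~L. Bodlaender and P.~Rossmanith.
Dynamic programming on tree decompositions using generalised fast subset convolution. In \emph{ESA}, pages 566--577, 2009.

\end{thebibliography}
\end{document}
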